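# Near-Optimal Gradient Complexity of Nash Equilibria in General-Sum Games under the $n$-Sided PL Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many gradient evaluations are needed to approximate a Nash equilibrium of an $n$-player game whose objectives are $L$-smooth and satisfy the $n$-sided $\mu$-PL condition. Let $\kappa=L/\mu$. When the equilibrium gap satisfies a $(\theta,\nu)$-PL inequality, the main theorem of Chao and Etesami yields a bound of $\tilde O(n^3\kappa^2J)$. Here $J$ has order $(L/\nu)\varepsilon^{-(2-\theta)/\theta}$ for $\theta<2$ and $(L/\nu)\log(1/\varepsilon)$ for $\theta=2$. We show that the worst-case complexity has order $n^{3/2}\kappa\sqrt{\min\{n,\kappa\}}\,J$. The upper and lower bounds agree up to an absolute constant when $\kappa\ge n$, and up to a factor $\log n$ otherwise. Our algorithms need the gap inequality only on a sublevel set, and their updates use neither $\theta$ nor $\nu$. The lower bound applies to all randomized first-order algorithms.

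## 1 Introduction

In multi-agent learning and control, each agent often minimizes a nonconvex cost that depends on the decisions of the others. A profile $x^\star=(x_1^\star,\dots,x_n^\star)$ is a Nash equilibrium (NE) of the costs $f_1,\dots,f_n$ if
$$f_i(x^\star)\le f_i(y_i,x^\star_{-i})\qquad\text{for all }i\in[n],\ y_i\in\mathbb R^{d_i}.$$
The violation of these inequalities is measured by the Nikaido–Isoda gap [11],
$$V(x)=\sum_{i=1}^n\Big(f_i(x)-\min_{y_i}f_i(y_i,x_{-i})\Big).$$

Chao and Etesami [2] introduced the $n$-sided Polyak–Łojasiewicz (PL) condition, under which each cost is gradient dominated in its owner's variable. Their adaptive block coordinate methods, IA-RBCD and A-RBCD, distinguish three cases at each iterate. Their main result [2, Theorems 3.5 and 3.9] shows that $V$ contracts in two of these cases. In the third, it decays like $k^{-\theta/(2-\theta)}$ over $k$ steps, provided that $\|\nabla V\|^2\ge2\nu V^{2/\theta}$. The methods take steps of order $1/(nL\kappa)$ and recompute all $n$ best responses to move one block. This raises the following question.

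> *How many gradients does an equilibrium cost under these assumptions? In particular, can some method converge linearly in all three cases?*

We answer the first part up to a factor $\log n$. The table lists the number of evaluations of individual gradients $\nabla f_i$ needed to reduce the gap from $\Delta$ to a small $\varepsilon$, in terms of
$$J=\frac L\nu\int_\varepsilon^\Delta s^{-2/\theta}\,ds .\tag{1}$$

| Result | Gradient evaluations |
|---|---|
| A-RBCD [2] | $\tilde O(n^3\kappa^2J)$ |
| Theorem 3.1 (deterministic) | $O(n^2\kappa J)$ |
| Theorem 3.2 (randomized, $\kappa\le n$) | $O(n^{3/2}\kappa^{3/2}J\log n)$ |
| Theorem 3.3 (every randomized method) | $\Omega\big(n^{3/2}\kappa\sqrt{\min\{n,\kappa\}}\,J\big)$ |

The table assumes $J\ge\log(\Delta/\varepsilon)$. This holds if $\theta=2$ and $\nu\le L$, or if $\theta<2$ and $\varepsilon$ is small. The lower bound also answers the second part: for $\theta<2$, no first-order method has a dimension-free linear rate.

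### 1.1 Related Work

**Gap minimization and minimax methods:** Raghunathan et al. [16] and Goktas and Greenwald [5] minimize variants of $V$, and obtain linear rates when these variants are PL. For nonconvex-PL minimax problems, Yang et al. [18] find stationary points at a cost linear in the condition number. Our deterministic method adapts their Catalyst-AGDA, with separate scales for the profile and the deviations.

**Variance reduction:** Our randomized method uses the PAGE estimator [7], which Fatkhullin et al. [4] studied under Łojasiewicz inequalities. Condat and Richtárik [3] showed that weak convexity improves its complexity on PL finite sums. We use their insight, and their theorem covers the case of exact best responses and a globally PL gap. Our analysis treats every $\theta\in[1,2]$, a sublevel-set assumption, and inexact best responses.

**Lower bounds:** Yue et al. [19] proved that gradient descent is optimal among deterministic methods for PL minimization. Masiha et al. [9] extended this to $\theta<2$ by rescaling. Pan and Li [13] proved a deterministic lower bound, linear in $\kappa$, for nonconvex-PL stationarity. Peng et al. [14] obtained the factor $\sqrt n$ for individually smooth finite sums. Nearly tight bounds for finite-sum minimax stationarity are known under strong concavity [15, 20]. None of these results gives the joint dependence on $n$, $\kappa$ and $\nu$ for equilibria.

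Our construction borrows chains and random hidden directions from [1, 10, 17], and geometric weights from [19]. It uses rescaling as in [9], perspectives of PL chains as in [13], and directions spread over many components as in [14]. The new steps are an amplifier, which yields the factor $\sqrt{\min\{n,\kappa\}}$, and an embedding into a game whose gap is globally PL.

## 2 The $n$-sided PL Condition and the Gap

**Notations:** Norms are Euclidean, $\nabla_i$ is the gradient in block $i$, and $x_{-i}$ omits that block. A function is $L$-smooth if its gradient is $L$-Lipschitz. The constants $c,C>0$, and those implicit in $O$, $\Omega$ and $\lesssim$, are absolute. Throughout, $n\ge2$.

### 2.1 Definitions and Assumptions

**Assumption 2.1 (Smoothness and $n$-sided PL [2]).** Each $f_i$ is $L$-smooth, and the minimum $f_i^\star(x_{-i})=\min_{y_i}f_i(y_i,x_{-i})$ is attained. For some $0<\mu\le L$,
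$$\|\nabla_if_i(x)\|^2\ge2\mu\big(f_i(x)-f_i^\star(x_{-i})\big)\qquad\text{for all }x\text{ and }i.$$

The gap $V$ is written $F-G_F$ in [2]. It is nonnegative and vanishes exactly at the equilibria.

**Assumption 2.2 ($(\theta,\nu)$-PL gap).** The initial point satisfies $V(x^0)\le\Delta$. For some $\theta\in[1,2]$ and $\nu>0$,
$$\|\nabla V(x)\|^2\ge2\nu V(x)^{2/\theta}\qquad\text{whenever }V(x)\le10V(x^0).$$

In [2] this inequality is stated without a restriction on $x$. The restriction matters: for $\theta<2$, a smooth function satisfying the inequality everywhere is constant [9, Theorem 2.1].

**Definition 2.3 (Queries).** A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. An algorithm may choose its queries and its output arbitrarily, using earlier answers and private randomness.

For a vector of deviations $y=(y_1,\dots,y_n)$, put
$$\Phi_i(x,y_i)=f_i(x)-f_i(y_i,x_{-i}),\qquad V_i=\max_{y_i}\Phi_i,\qquad a_i=V_i-\Phi_i\ge0.$$
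Let $\Phi=\sum_i\Phi_i$ and $a=\sum_ia_i$. Thus $a(x,y)$ is the total suboptimality of $y$ as a response to $x$. Evaluating $\nabla\Phi$ takes $2n$ queries.

**Lemma 2.4.** *Under Assumption 2.1:*

1. *$V_i$ is $3L\kappa$-smooth, and $V_i+L\|\cdot\|^2$ is convex.*
2. *$\|\nabla V_i-\nabla_x\Phi_i\|^2\le2L\kappa a_i$. Hence $\|\nabla_xa\|^2\le2nL\kappa a$, and $\sqrt a$ is $\sqrt{nL\kappa/2}$-Lipschitz in $x$.*
3. *$\|\nabla_y\Phi\|^2\ge2\mu a$. A gradient step of size $1/L$ on $f_i(\cdot,x_{-i})$ multiplies $a_i$ by at most $1-1/\kappa$.*

All proofs are given in the Appendix. Both algorithms exploit item 1: the negative curvature of $V_i$ does not grow with $\kappa$.

Assumption 2.2 also covers the two linear cases of [2]. Let $g=(\nabla_if_i(x))_i$ and $h=g-\nabla V(x)$. For thresholds $\gamma<1$ and $C_\circ>0$, Case 1 is the condition $\langle h,g\rangle\le\gamma\|g\|^2$, and Case 2 requires $\langle h,h-g\rangle^2\ge C_\circ\langle h,g\rangle^2$.

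**Lemma 2.5.** *In either case $\|\nabla V(x)\|^2\ge2\nu_0V(x)$, where $\nu_0=\mu\min\{(1-\gamma)^2,C_\circ/9,1/4\}$.*

## 3 Algorithms and Convergence Analysis

We first count the queries in [2]. In Case 3, an iteration lowers the expected gap by order $(\alpha\nu/n)V^{2/\theta}$, with step size $\alpha\lesssim1/(nL\kappa)$. The resulting bound is of order $n^2\kappa J$ iterations. With constant thresholds, Case 2 gives the same bound for $(\theta,\nu)=(2,\nu_0)$. An iteration of A-RBCD uses $\tilde O(n\kappa)$ queries, which gives the first row of the table.

### 3.1 Proximal descent on the gap

Let $\ell=2nL$ and $K_z(x,y)=\Phi(x,y)+\ell\|x-z\|^2$. The following subroutine approximates a proximal step on $V$ with center $z$.

> **Algorithm 1: $\mathrm{Prox}(x,y;z)$.** Let $S=\lceil32\kappa\rceil$. Starting from $(x,y)$, perform $2S$ iterations of
> $$y\leftarrow y+\tfrac1{2L}\nabla_y\Phi(x,y),\qquad\text{then}\qquad x\leftarrow x-\tfrac1{2\ell}\nabla_xK_z(x,y).$$
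> Among iterates $S,\dots,2S-1$, return a pair with the smallest $\|\nabla_y\Phi\|$.

> **Algorithm 2: Proximal gap descent.** Set $y^0=x^0$ and iterate $(x^{t+1},y^{t+1})=\mathrm{Prox}(x^t,y^t;x^t)$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $0<\varepsilon\le\Delta/2$. Algorithm 2 satisfies $V(x^t)\le\varepsilon$ for all $t\ge Cn(J+\log(\Delta/\varepsilon))$. It therefore reaches accuracy $\varepsilon$ in*
$$O\big(n^2\kappa\,(J+\log(\Delta/\varepsilon))\big)\quad\text{queries.}$$

### 3.2 Gap descent with sampled players

When $\kappa\le n$, most iterations need to consult only a few players. Set
$$\eta=\frac1{6nL\kappa},\qquad\pi=\frac1{\sqrt{n\kappa}},\qquad b=\Big\lceil\frac{288}{\pi\kappa}\Big\rceil,\qquad\delta=\frac{\pi^4}{1000}.$$
Let $\mathrm{BR}_i(x,y_i)$ be the result of $\lceil\kappa\log(1/\delta)\rceil$ gradient steps of size $1/L$ on $f_i(\cdot,x_{-i})$, started at $y_i$. Write $\tilde g_i(x,y_i)=\nabla_x\Phi_i(x,\mathrm{BR}_i(x,y_i))$, where the derivative is taken in the first argument only.

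> **Algorithm 3: Sampled gap descent.** Starting from $(x,y)=(x^0,x^0)$, apply $\mathrm{Prox}(\cdot,\cdot\,;x^0)$ a total of $\lceil\log n\rceil$ times. Set $v=\nabla_x\Phi(x,y)$. Then repeat:
>
> 1. Set $x^+=x-\eta v$.
> 2. With probability $\pi$, set $y_i^+=\mathrm{BR}_i(x^+,y_i)$ for all $i$, and $v^+=\nabla_x\Phi(x^+,y^+)$.
> 3. Otherwise keep $y^+=y$, draw $b$ independent uniform players $i$, and set
> $$v^+=v+\frac nb\sum_{i\text{ drawn}}\big(\tilde g_i(x^+,y_i)-\tilde g_i(x,y_i)\big).$$

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, suppose that $\kappa\le n$. With probability at least $2/3$, Algorithm 3 outputs a point with $V\le\varepsilon$ within*
$$O\big(n^{3/2}\kappa^{3/2}\log n\,(J+\log(\Delta/\varepsilon))\big)\quad\text{queries.}$$

Warm-starting from the stored responses $y$ keeps the factor $\log n$ independent of $\varepsilon$.

### 3.3 A matching lower bound

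**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $\theta\in[1,2]$, $\kappa\ge C$, $\varepsilon\le c\Delta$ and $\nu\varepsilon^{2/\theta-1}\le cL$. For every randomized algorithm making at most*
$$c\,n^{3/2}\kappa\sqrt{\min\{n,\kappa\}}\;J$$
*queries, there is a finite-dimensional $n$-player game on which its output has $V>\varepsilon$ with probability at least $0.9$. This game has a NE and satisfies Assumptions 2.1 and 2.2.*

The hard game consists of successive stages. In each stage, the descent direction is divided among order $n$ players, and each piece is hidden behind a PL problem that takes order $\kappa$ queries to solve. A stage therefore costs order $n\kappa$ queries. Variables with small curvature amplify each piece by $\sqrt{\min\{n,\kappa\}}$. For $\theta=2$, this allows order $\sqrt{n\min\{n,\kappa\}}\,L/\nu$ stages each time the gap is halved.

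## 4 Applications

**Games with degenerate equilibria.** Suppose that the costs are $L$-smooth, real analytic, and $\mu$-strongly convex in their owners' variables. Then $V$ is analytic by the implicit function theorem. Suppose also that $\{V\le10V(x^0)\}$ is compact and that every critical point of $V$ in it is a NE. The Łojasiewicz inequality [8] and compactness give Assumption 2.2 for some $(\theta,\nu)$. Both algorithms attain the corresponding rates without using these parameters in their updates.

**Minimax problems with a PL value function.** Take $n=2$ and $\theta=2$ in Theorem 3.3. The function $\Phi$ of the hard game is $O(L)$-smooth and $\mu$-PL in the maximizing variable, and the proof shows that its value function is globally $\nu$-PL. Four game queries simulate one query to $\Phi$. In the stated parameter range, randomized algorithms for such minimax problems therefore need $\Omega\big(\frac{L^2}{\mu\nu}\log\frac\Delta\varepsilon\big)$ queries.

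## 5 Conclusion

For $n$-sided PL games with a $(\theta,\nu)$-PL gap, we reduced the bound $\tilde O(n^3\kappa^2J)$ to order $n^{3/2}\kappa\sqrt{\min\{n,\kappa\}}\,J$, up to $\log n$, and proved that this order is necessary. Whether the factor $\log n$ can be removed for $\kappa<n$ remains open. The lower bound uses high-dimensional games, so it does not address fixed dimension. It also does not cover the regime $\nu\varepsilon^{2/\theta-1}>cL$.

## References

[1] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[2] Y. Chao, J. Etesami. Global convergence to Nash equilibrium in nonconvex general-sum games under the $n$-sided PL condition. arXiv:2602.11835.

[3] L. Condat, P. Richtárik. Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization. arXiv:2509.00737.

[4] I. Fatkhullin, J. Etesami, N. He, N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. arXiv:2210.01748.

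[5] D. Goktas, A. Greenwald. Exploitability minimization in games and beyond. arXiv:2210.10207.

[6] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

[7] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. arXiv:2008.10898.

[8] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. *Les équations aux dérivées partielles*, 1963.

[9] S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions. arXiv:2606.28278.

[10] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] H. Nikaidô, K. Isoda. Note on non-cooperative convex games. *Pacific J. Math.*, 1955.

[12] M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.

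[13] S. Pan, J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799.

[14] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[15] Y. Peng, Z. Tang, W. Jia. On the complexity of finite-sum nonconvex–strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806.

[16] A. Raghunathan, A. Cherian, D. Jha. Game theoretic optimization via gradient-based Nikaido–Isoda function. arXiv:1905.05927.

[17] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[18] J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. arXiv:2112.05604.

[19] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. arXiv:2212.13551.

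[20] Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944.

# Appendix

## A Technical Lemmas

Write $V_0=V(x^0)$. We may assume $V_0>0$, since otherwise the potentials used below vanish identically.

**Lemma A.1.** *Let Assumption 2.2 hold and let $\varepsilon\le\Delta/2$. Suppose an adapted process $(\Lambda_t,\hat x^t)$ satisfies $\Lambda_0\le2V_0$, $\Lambda_t\ge V(\hat x^t)$, and*
$$\mathbb E_t\Lambda_{t+1}\le\Lambda_t-\tau\big[\|\nabla V(\hat x^t)\|^2+L(\Lambda_t-V(\hat x^t))\big].\tag{2}$$
*Then the event $\mathcal G=\{\sup_t\Lambda_t\le10V_0\}$ has probability at least $4/5$. Moreover, $\mathbb E[\Lambda_t\mathbf 1_{\mathcal G}]\le\varepsilon/20$ for all $t\ge C(J+\log(\Delta/\varepsilon))/(\tau L)$.*

*Proof.* The first claim is the maximal inequality for nonnegative supermartingales.

Put $h(s)=\min\{\nu s^{2/\theta},Ls\}$. If $\Lambda_t\le10V_0$, the bracket in (2) is at least $h(\Lambda_t)/2$: use its first term when $V(\hat x^t)\ge\Lambda_t/2$, and its second term otherwise.

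Let $Z_t=\Lambda_t\mathbf 1\{\max_{s\le t}\Lambda_s\le10V_0\}$ and $u_t=\mathbb EZ_t$. Since $h(s)/s$ is nondecreasing,
$$\mathbb Eh(Z_t)\ge\frac{h(u_t/2)}{u_t/2}\,\mathbb E\big[Z_t\mathbf 1_{Z_t\ge u_t/2}\big]\ge h(u_t/2)\ge\frac{h(u_t)}4.$$
Thus $u_{t+1}\le u_t-\tau h(u_t)/8$. If $u_t>\varepsilon/20$, monotonicity of $h$ gives
$$\frac{\tau t}8\le\int_{\varepsilon/20}^{2\Delta}\frac{ds}{h(s)}\lesssim\int_\varepsilon^\Delta\frac{ds}{h(s)}\le\frac{J+\log(\Delta/\varepsilon)}L.$$
The middle step uses $h(s)\le h(2s)\le4h(s)$ and $\Delta\ge2\varepsilon$. ∎

**Lemma A.2.** *Let $W\ge0$ be $O(1)$-smooth. Let $E$ be a $C^2$ function supported in a ball of radius $O(1)$ about the origin, with $|E|,\|\nabla E\|,\|\nabla^2E\|\lesssim1$. Then $(w,y)\mapsto W(w)E(y/\sqrt{W(w)})$, extended by zero where $W=0$, is $O(1)$-smooth.*

*Proof.* Put $t=\sqrt W$. Nonnegativity and smoothness give $\|\nabla W\|\lesssim t$, so $t$ is $O(1)$-Lipschitz. Where $t>0$, the gradient is
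$$\big(E_1(y/t)\nabla W,\ t\nabla E(y/t)\big),\qquad E_1(s)=E(s)-\tfrac12\langle s,\nabla E(s)\rangle.$$
By the support assumption, $E_1(y/t)$ and $\nabla E(y/t)$ have derivatives of size $O(1/t)$ in $(w,y)$. The displayed field is therefore locally $O(1)$-Lipschitz. It has norm $O(t)$, so its extension by zero is globally $O(1)$-Lipschitz. The function itself is $O(W)$, so its gradient does vanish where $W=0$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 2.4

We use two known facts.

- For an $L$-smooth $\mu$-PL function, the suboptimality is at least $\mu/2$ times the squared distance to the minimizers. A gradient step of size $1/L$ contracts the suboptimality by $1-\mu/L$ [6].
- Under Assumption 2.1, $f_i^\star$ is $(L+L\kappa)$-smooth. Its gradient is $\nabla_{-i}f_i(y_i^\star,x_{-i})$ for every best response $y_i^\star$ ([12, Lemma A.5]; [2, proof of Lemma 3.1]).

The second fact gives the smoothness in item 1. The convexity holds because $V_i$ is a maximum of $2L$-smooth functions of $x$. For item 2, take the best response $y_i^\star$ nearest to $y_i$. Then
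$$\|\nabla V_i-\nabla_x\Phi_i\|^2\le L^2\|y_i-y_i^\star\|^2\le2L\kappa a_i,$$
and Cauchy–Schwarz gives the bound for $a$. Item 3 follows from Assumption 2.1 and the first fact. ∎

### B.2 Proof of Lemma 2.5

In Case 1, $\langle\nabla V,g\rangle\ge(1-\gamma)\|g\|^2$, so $\|\nabla V\|\ge(1-\gamma)\|g\|$.

In Case 2, suppose that $\|\nabla V\|<\|g\|/2$. Then $\langle h,g\rangle\ge\|g\|^2/2$ and $\|h\|\le3\|g\|/2$. Since $h-g=-\nabla V$, the case condition gives $\|\nabla V\|\ge\sqrt{C_\circ}\|g\|/3$.

In all situations the claim now follows from $\|g\|^2\ge2\mu V$. ∎

### B.3 Proof of Theorem 3.1

**An error measure.** The function $K_z(\cdot,y)$ is $\ell$-strongly convex and $3\ell$-smooth. Denote its minimizer by $\bar x=\bar x(y,z)$ and its minimum by $D(y,z)$. Let $\hat x=\hat x(z)$ and $M(z)$ be the minimizer and minimum of the strongly convex function $V+\ell\|\cdot-z\|^2$. Define
$$\Gamma=M-D,\qquad X=\ell\|x-\bar x\|^2,\qquad\mathcal E(x,y,z)=\Gamma+X,\qquad\mathcal E^\sharp=\mathcal E+a.$$

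The map $\nabla_x\Phi$ is $\sqrt nL$-Lipschitz in $y$. The map $\nabla_y\Phi$ is $\sqrt nL$-Lipschitz in $x$ and $L$-Lipschitz in $y$. Hence $\bar x$ is $\frac1{2\sqrt n}$-Lipschitz in $y$ and $2$-Lipschitz in $z$. It follows that $G:=\nabla_yD=\nabla_y\Phi(\bar x,y)$ is $2L$-Lipschitz in $y$.

From $K_z(\hat x,y)\le M\le D+a(\bar x,y)$ we obtain
$$\tfrac\ell2\|\hat x-\bar x\|^2\le\Gamma\le\|G\|^2/(2\mu).$$
Together with $V(x)\le K_z(x,y)+a\le D+\frac32X+a$, this yields
$$\ell\|x-\hat x\|^2\le4\mathcal E,\qquad V(x)\le M(z)+\tfrac32\mathcal E^\sharp.\tag{3}$$
Also $\nabla_z\Gamma=2\ell(\bar x-\hat x)$, so $\|\nabla_z\Gamma\|^2\le8\ell\Gamma$. As functions of $z$, the quantities $\sqrt\Gamma$ and $\sqrt X$ thus have Lipschitz constants $\sqrt{2\ell}$ and $2\sqrt\ell$. Therefore
$$\mathcal E(x,y,z')\le2\mathcal E(x,y,z)+12\ell\|z-z'\|^2.\tag{4}$$

**The subroutine.** Let $\tilde G=\nabla_y\Phi(x,y)$. Then $\|G-\tilde G\|^2\le LX/2$ and $\|\tilde G\|^2\le2\|G\|^2+LX$. Smoothness of $D$ gives
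$$\Gamma^+\le\Gamma-\frac{\|G\|^2-\|G-\tilde G\|^2}{4L}\le\Gamma-\frac{\|G\|^2}{4L}+\frac X8.$$
The $x$-step at least halves the distance to $\bar x(y^+,z)$, so
$$X^+\le\frac14\Big(2X+\frac{\|\tilde G\|^2}{4L}\Big)\le\frac9{16}X+\frac{\|G\|^2}{8L}.$$
Adding the two bounds,
$$\mathcal E-\mathcal E^+\ge\frac{\|G\|^2}{8L}+\frac5{16}X\ge\max\Big\{\frac{\mathcal E}{4\kappa},\frac{\|\tilde G\|^2}{16L}\Big\}.$$
After $S$ iterations, $\mathcal E_S\le e^{-8}\mathcal E_{\rm in}$. Summing over the next $S$ iterations shows that the returned pair has $\|\tilde G\|^2\le16L\mathcal E_S/S$, and hence $a\le\mathcal E_S/4$. Consequently
$$\mathcal E^\sharp_{\rm out}\le\mathcal E_{\rm in}/2000.\tag{5}$$

**Initialization.** At $x=y=z=x^0$ we have $K_z=0$ and $\nabla_xK_z=(\nabla_if_i(x^0))_i$. This vector has squared norm at most $2LV_0$. Strong convexity gives $-D\le V_0/(2n)$ and $X\le V_0/n$. Since $M\le V_0$,
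$$\mathcal E(x^0,x^0,x^0)\le2V_0.\tag{6}$$

**Outer iterations.** For $t\ge1$, evaluate all quantities at $(x,y,z)=(x^t,y^t,x^{t-1})$, and set
$$\Lambda_t=M(z)+10\mathcal E^\sharp,\qquad R=M(z)-V(\hat x)=\ell\|\hat x-z\|^2=\frac{\|\nabla V(\hat x)\|^2}{8nL}.$$
By (3), (5) and (6), we have $V(x^t)\le\Lambda_t$ and $\Lambda_1\le2V_0$. By (3),
$$M(x^t)\le V(\hat x)+\ell\|\hat x-x^t\|^2\le M(z)-R+4\mathcal E,\qquad \ell\|x^t-z\|^2\le2R+8\mathcal E.$$
By (4), the next call starts with error at most $98\mathcal E+24R$. Applying (5),
$$\Lambda_{t+1}\le\Lambda_t-0.88R-5.5\mathcal E^\sharp\le\Lambda_t-\tfrac13R-\tfrac12\big(\Lambda_t-V(\hat x)\big).$$
This implies (2) with $\tau=1/(24nL)$. The sequence is deterministic and nonincreasing, so $\mathcal G$ holds, and Lemma A.1 gives the iteration bound. Each iteration uses $O(n\kappa)$ queries. ∎

### B.4 Proof of Theorem 3.2

Define
$$u=\|v-\nabla V(x)\|^2,\qquad Q=u+\frac2b\|v\|^2,\qquad\Lambda=V(x)+\frac{4\eta}\pi Q+\frac\pi4a(x,y).$$
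Expectations below are conditional on the current state. Note that $\pi\le1/\kappa$ and $b\ge288$. Since $V$ is $\frac1{2\eta}$-smooth,
$$V(x^+)\le V(x)-\frac\eta2\|\nabla V(x)\|^2-\frac\eta4\|v\|^2+\frac\eta2u.\tag{7}$$

**Exact best responses.** Let $e_i=n(\nabla V_i(x^+)-\nabla V_i(x))$, $e=\frac1n\sum_ie_i$, and $\Sigma=\frac1n\sum_i\|e_i\|^2$. The function $nV_i+\frac\ell2\|\cdot\|^2$ is convex and $(2\ell+1/\eta)$-smooth. Cocoercivity of its gradient gives
$$\|e_i-\ell\eta v\|^2\le(2\ell+1/\eta)\langle e_i-\ell\eta v,-\eta v\rangle.$$
Since $\ell\eta=1/(3\kappa)$, this rearranges to
$$\|e_i\|^2\le-\langle e_i,v\rangle+\ell\eta(1+\ell\eta)\|v\|^2\le-\langle e_i,v\rangle+\frac{\|v\|^2}{2\kappa}.$$
Averaging and using $\|e\|^2\le\Sigma$, we get
$$\|v+e\|^2\le(1+1/\kappa)\|v\|^2-\Sigma.$$

Let $\bar v$ be the value that $v^+$ would take with exact best responses and the same random choices. Using $\nabla V(x^+)=(v+e)-(v-\nabla V(x))$, we have
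$$\mathbb E\|\bar v-\nabla V(x^+)\|^2\le(1-\pi)u+\Sigma/b,$$
$$\mathbb E\|\bar v\|^2\le(1+\pi)\|v+e\|^2+2\pi u+\Sigma/b\le(1+3/\kappa)\|v\|^2+2\pi u-\Sigma/2.$$
Let $\bar Q$ be the value of $Q$ at $(x^+,\bar v)$. The terms in $\Sigma$ cancel, leaving
$$\mathbb E\bar Q\le\Big(1-\frac\pi2\Big)Q+\frac7{b\kappa}\|v\|^2.$$

**Approximation errors.** Let $a=a(x,y)$ and $a'=a(x^+,y)$. Lemma 2.4 gives
$$\mathbb E\|v^+-\bar v\|^2\le\frac{2\delta}{3\eta}(a+a'),\qquad\mathbb Ea^+\le\Big(1-\frac{3\pi}4\Big)a',\qquad a'\le\Big(1+\frac\pi4\Big)a+\frac{5\eta}{12\pi}\|v\|^2.$$
By Young's inequality, $Q^+\le(1+\pi/4)\bar Q+(7/\pi)\|v^+-\bar v\|^2$. Our choices of $b$ and $\delta$ now yield
$$\frac{4\eta}\pi\mathbb EQ^+\le\frac{4\eta}\pi Q-\eta Q+\frac\eta8\|v\|^2+\frac{\pi^2}{32}(a+a'),$$
$$\frac\pi4\mathbb Ea^++\frac{\pi^2}{32}(a+a')\le\frac\pi4\Big(1-\frac\pi4\Big)a+\frac\eta8\|v\|^2.$$
Adding these to (7) and using $u\le Q$ gives
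$$\mathbb E\Lambda^+\le\Lambda-\frac\eta2\|\nabla V(x)\|^2-\frac\pi8\big(\Lambda-V(x)\big).$$
Since $\eta L/2\le\pi/8$, inequality (2) holds with $\hat x=x$ and $\tau=\eta/2$.

**Initialization.** By (5) and (6), the initial calls end with $\mathcal E^\sharp\le2V_0\cdot2000^{-\lceil\log n\rceil}\le V_0/(100n^2)$. At that point $u\le2nL\kappa a$ and $\|\nabla V(\hat x(x^0))\|^2\le8nLV_0$. By (3) and smoothness of $V$,
$$\|v\|^2\le3nL\,(8V_0+18\kappa^2\mathcal E+2\kappa a).$$
The coefficient of $\|v\|^2$ in $\Lambda$ is at most $1/(216nL)$, and $4\eta u/\pi\le4na/3$. Using (3) again,
$$\Lambda_0\le\tfrac{10}9V_0+2n^2\mathcal E^\sharp\le2V_0.$$

**Query count.** Run the $O(n\kappa(J+\log(\Delta/\varepsilon)))$ iterations prescribed by Lemma A.1. By Markov's inequality, the last iterate has $V>\varepsilon$ with probability at most $1/5+1/20$.

Initialization costs $O(n\kappa\log n)$ queries. An iteration costs $O((\pi n+b)\kappa\log n)=O(\sqrt{n\kappa}\log n)$ queries in expectation. Stopping at twenty times the bound on the expected total adds at most $1/20$ to the failure probability, which remains below $1/3$. ∎

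## C Proof of Theorem 3.3

Symbols introduced in this section are local to it. Fix integers $m\ge100$, $N$, $T$ and $D>2m$, and set
$$r=\lfloor n/2\rfloor,\qquad A=\sqrt{\min\{r,m\}},\qquad B=A\sqrt r,\qquad\omega_k=e^{-k/N}.$$
We assume $N\ge B$, so that $A^2\le B\le r\le BN$.

Fix a nonincreasing $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$\sigma(s)=1-\chi(4s),\qquad\psi(s)=\int_{-\infty}^s\chi(|s'|)\,ds',\qquad b_e(\zeta)=\langle e,\zeta\rangle\,\chi(\|\zeta\|/R_0).$$
Here $e$ is a unit vector, and the absolute constant $R_0\ge2$ is large enough that $\|\nabla^2b_e\|\le1/2$. Note that $|b_e|\le2R_0$. The function $\sigma$ vanishes on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$.

### C.1 A PL problem that hides and amplifies a direction

Take a unit vector $e\in\mathbb R^D$ and an orthonormal frame $u_1,\dots,u_{2m}\in\mathbb R^D$. With $\eta_l=\sqrt m\langle u_l,y\rangle$ and $\eta_0=1$, let
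$$E(y,\zeta)=\frac{\chi(\|y\|/R)}m\Big[\sum_{l=1}^{2m}\sigma(\eta_{l-1})\psi(\eta_l)+\big(2R_0+b_e(\zeta)\big)\sum_{l=m+1}^{2m}\sigma(\eta_l)\Big].$$
The bracket divided by $m$ is bounded. In the coordinates $\langle u_l,y\rangle$, it has partial derivatives $O(m^{-1/2})$ and a tridiagonal Hessian with bounded entries. Thus $E$ and its first two derivatives are $O(1)$, uniformly in $R\ge1$. Fix an absolute constant $R\ge2$ with $R\ge2\sup\|\nabla E\|$.

For $t\ge0$ and $w,y,z\in\mathbb R^D$, define
$$H(t,w;y,z)=\frac12\|y\|^2+\frac{\|z\|^2}{2A^2}+\langle z,w\rangle-t^2E\Big(\frac yt,\frac z{At}\Big).$$
The last term is taken to be zero when $t=0$.

**Lemma C.1.** *The function $H(t,w;\cdot,\cdot)$ attains its minimum and is $(c/m)$-PL. For every $\varrho\ge C$,*
$$\min_{y,z}\big[H+\varrho\|(y,z)\|^2\big]-\min_{y,z}H=c_1t^2+g(t,w),$$
*where $c_1\in[0,C]$ does not depend on $e$ or on the frame. For $t>0$,*
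$$|g|\lesssim At\|w\|+A^2\|w\|^2,\qquad|\partial_tg|\lesssim A\|w\|,\qquad\|\nabla_wg+Ate\|\lesssim A^2\|w\|.$$
*The function $g$ is continuous, and the first and third bounds also hold at $t=0$.*

*Proof.* For $t=0$, the PL claim follows from $A^2\le m$. By homogeneity it remains to treat $t=1$. Put $\zeta=z/A$ and $y^\star=m^{-1/2}\sum_lu_l$. We claim that for every $\zeta$,
$$\|y-y^\star\|\lesssim\sqrt m\,\|\nabla_yH\|.\tag{8}$$
If $\|y\|\ge R$, this follows from $\|\nabla_yH\|\ge\|y\|/2$. Otherwise,
$$\sqrt m\langle u_l,\nabla_yH\rangle=\eta_l-\sigma(\eta_{l-1})\psi'(\eta_l)-\sigma'(\eta_l)\gamma_l\qquad\text{with }\gamma_l\ge0.$$
If some $\eta_l<1/2$, then at the first such index this expression is at most $-1/2$, which proves (8). If all $\eta_l\ge1/2$, it equals $\eta_l-\psi'(\eta_l)$, whose absolute value is at least $|\eta_l-1|$. The vectors $\nabla_yH$ and $y$ have the same component orthogonal to the frame, so (8) follows again.

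Up to a constant, $H$ at $y=y^\star$ equals $\frac12\|\zeta\|^2+\langle\zeta,Aw\rangle-b_e(\zeta)$. This function is $\frac12$-strongly convex. Its minimizer $\zeta^\star$ satisfies
$$\|\zeta-\zeta^\star\|\lesssim\|\nabla_\zeta H\|+\|y-y^\star\|.$$
Since $H$ is coercive, $(y^\star,\zeta^\star)$ is its unique minimizer. Smoothness in $(y,\zeta)$ gives
$$H-\min H\lesssim m\|\nabla_yH\|^2+A^2\|\nabla_zH\|^2,$$
which proves the PL claim. We also obtain, for $t>0$,
$$\min H=c't^2-\tfrac12A^2\|w\|^2-t^2\tilde b(Aw/t),\qquad\tilde b(s)=\max_\zeta\big[b_e(\zeta)-\tfrac12\|\zeta+s\|^2\big].$$
The maximizer $\zeta(s)$ is $2$-Lipschitz, and $\zeta(0)=e$. Hence $\nabla\tilde b(s)=-\nabla b_e(\zeta(s))$ is bounded, is $1$-Lipschitz, and equals $-e$ at $s=0$. Also $\tilde b(0)=1/2$.

For $\varrho\ge C$, the penalized function is strongly convex. It is stationary at
$$y=\frac{t\,u_1}{(1+2\varrho)\sqrt m},\qquad z=-\frac w{A^{-2}+2\varrho},$$
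because $E=\psi(\eta_1)/m$ near the corresponding argument. Its minimum is therefore $c''t^2-\|w\|^2/(2A^{-2}+4\varrho)$. The real numbers $c',c''$ are bounded and do not depend on the vectors. Subtracting gives the stated form, with
$$g=c_2A^2\|w\|^2+t^2\big(\tilde b(Aw/t)-\tilde b(0)\big),\qquad0\le c_2\le\tfrac12.$$
Taking $w=0$ shows that $c_1\ge0$. The bounds on $g$ follow from the properties of $\nabla\tilde b$. ∎

### C.2 A potential for one stage

**Lemma C.2.** *Let $v,v^\star$ be orthonormal, and let $\Pi$ be the projection onto their span. There is an $O(1)$-smooth function $P\ge0$ with $P(v^\star)=0$ such that:*

1. *If $\|\Pi\xi\|\le\|\xi\|/2$, then $P(\xi)=\frac14+\frac12\|\xi\|^2$ and $\nabla P(\xi)=\xi$.*
2. *$\|\nabla P(\xi)\|\gtrsim\min\{\|\xi\|,\|\xi-v^\star\|\}$ for all $\xi$.*
3. *If $\|\xi\|\le1/2$, then $P(\xi)\ge1/8$, and $\|\nabla P(\xi)-\lambda v\|\ge\|\xi\|/3$ for all $\lambda\ge0$.*

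*Proof.* Let $s=\|\xi\|$, let $\varphi$ be the angle between $\xi$ and $v$, and set
$$h=(2\cos\varphi-1)_+,\qquad\alpha(s)=\int_0^s\min\{2s',1\}\,ds',\qquad P_0=\tfrac14+\tfrac12s^2-\alpha(s)h^2.$$
Then $P_0\ge0$ and $P_0(v)=0$, and $P_0\ge1/8$ for $s\le1/2$. The function $h^2$ is homogeneous of degree zero and has a Lipschitz gradient on the unit sphere. Since $\alpha\le s^2$, $\alpha'\le2s$ and $|\alpha''|\le2$, the function $P_0$ is $O(1)$-smooth.

The radial component of $\nabla P_0$ is $s-\alpha'h^2$. The tangential component has norm $4h(\alpha/s)\sin\varphi$.

If $h\le1/2$, the radial component is at least $s/2$. If $h>1/2$, the tangential norm is at least $\alpha'\sin\varphi$, and $1-h^2\le2\sin\varphi$. In that case $|s-\alpha'|\le3\|\nabla P_0\|$. For $s\le1/2$ the left side equals $s$. For $s>1/2$ we get $\|\xi-v\|\le|s-1|+2\sin\varphi\le5\|\nabla P_0\|$. In all cases,
$$\|\nabla P_0\|\ge\tfrac15\min\{s,\|\xi-v\|\}.$$

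For $s\le1/2$, we have $\nabla P_0=(1+2h)\xi-4hsv$. Item 3 for $P_0$ follows from three cases.

- If $\cos\varphi\le0$, then $\|\nabla P_0-\lambda v\|=\|\xi-\lambda v\|\ge s$.
- If $0<\cos\varphi\le7/8$, the component of $\nabla P_0$ orthogonal to $v$ has norm at least $s/3$.
- If $\cos\varphi>7/8$, then $\langle v,\nabla P_0\rangle\le s(1-2h)\le-s/2$.

Finally, let $O(s)$ rotate the plane of $v^\star,v$ by the fraction $1-\chi(2s)$ of the quarter turn that takes $v^\star$ to $v$. The map $\Theta(\xi)=O(\|\xi\|)\xi$ preserves $\|\xi\|$ and $\|\Pi\xi\|$. It is the identity for $\|\xi\|\le1/2$, is linear for $\|\xi\|\ge1$, and sends $v^\star$ to $v$. Both $\Theta$ and its inverse have bounded first and second derivatives. Hence $P=P_0\circ\Theta$ has all the required properties. ∎

### C.3 The game

**Hidden vectors.** For $k\in[T]$ and $0\le j\le r$, take unit vectors $e_{kj}\in\mathbb R^D$. For $j\ge1$, also take a frame $(u_{kjl})_{l\le2m}$. Let $H_{kj}$ and $g_{kj}$ be the corresponding functions from Lemma C.1. Put
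$$v_k^\star=(e_{k0},0,\dots,0),\qquad v_k=r^{-1/2}(0,e_{k1},\dots,e_{kr}),$$
and let $P_k$ be the corresponding potential from Lemma C.2.

**Functions of the stage variables.** Let $w=(w_1,\dots,w_T)$, where $w_k=(w_{k0},\dots,w_{kr})\in(\mathbb R^D)^{r+1}$. Define
$$p_k=\omega_k^2P_k(w_k/\omega_k),\qquad\rho_k^2=\|w_k\|^2+\sum_{l<k}\|w_l-\omega_lv_l^\star\|^2,\qquad t_k=\omega_k\chi(8\rho_k/\omega_k).$$
Each $t_k$ is $O(1)$-Lipschitz, and each $t_k^2$ is $O(1)$-smooth. Their supports lie in the closed sets $\{\rho_k\le\omega_k/4\}$. These sets are pairwise disjoint, since $w_k$ cannot be within $\omega_k/4$ of both $0$ and $\omega_kv_k^\star$.

Next define
$$S_k=\sum_{l\le\min\{k,T\}}p_l,\qquad\Psi=\frac1N\sum_{k=1}^{T+N}\omega_k^2\,\sigma(4S_k/\omega_k^2).$$
Each $S_k$ is nonnegative and $O(1)$-smooth, so $\|\nabla S_k\|^2\lesssim S_k$. Almost everywhere, the $k$th summand therefore has a bounded Hessian, which vanishes unless $S_k/\omega_k^2\in[1/16,1/8]$. This ratio grows by a factor of at least $e^{2/N}$ with each increment of $k$. Only $O(N)$ summands can contribute at a point, so $\Psi$ is $O(1)$-smooth.

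If $t_k>0$, then $p_k\ge\omega_k^2/8$ by Lemma C.2(3). The factor $\sigma$ then equals $1$ in all summands with index at least $k$, and so $\Psi\ge e^{-2}\omega_k^2$. Consequently
$$8\Psi\ge\sum_kt_k^2.\tag{9}$$

**Players.** We will choose absolute constants $K$ and then $K_1$, both at least $1$. Set $\varrho=Kr$ and $c_0=\varrho/(1+2\varrho)$, and take $c_1$ from Lemma C.1. Let
$$W=\frac1{c_0}\Big[\frac{K_1B}r\sum_kp_k+c_1\Big(8\Psi-\sum_kt_k^2\Big)\Big].$$
This function is $O(1)$-smooth, and it is nonnegative by (9). For $j\in[r]$, let $Y_j=(a_j,(y_{kj},z_{kj})_{k\le T})$ with $a_j\in\mathbb R$. Write $Y=(Y_1,\dots,Y_r)$ and
$$\phi_j(w,Y_j)=\tfrac12a_j^2-W\,b_1\big(a_j/\sqrt W\big)+\sum_kH_{kj}(t_k,w_{kj};y_{kj},z_{kj}).$$
Here $b_1$ is the scalar version of $b_e$, and the second term is zero where $W=0$.

The function $E$ is the sum of a compactly supported function of $y$ and a compactly supported function of $(y,\zeta)$. Lemma A.2 and the disjointness of the supports of the $t_k$ therefore show that $\phi_j$ is $O(1)$-smooth. Its smoothness constant in $Y_j$ alone is bounded independently of $K$ and $K_1$. Fix $K$ so that Lemma C.1 applies and $\phi_j+\varrho\|Y_j\|^2$ is $r$-strongly convex in $Y_j$.

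Introduce variables $q_j,q_j'$ of the same dimension as $Y$. Player $2j-1$ controls $q_j$, and player $2j$ controls $(q_j',Y_j)$. Player $1$ also controls $w$. The costs are
$$f_{2j-1}=\frac K2\|q_j-q_j'-2Y\|^2,\qquad f_{2j}=\frac K2\|q_j-q_j'\|^2+\phi_j(w,Y_j).$$
If $n$ is odd, the last player minimizes half the square of a separate scalar. This affects none of the estimates, and we omit that player.

**Lemma C.3.** *The costs are $O(1)$-smooth and $n$-sided $(c/m)$-PL, best responses exist, and the game has a NE. Moreover, $V(0)\lesssim BN$, and everywhere*
$$V\ge B\sum_kp_k,\qquad\|\nabla V\|^2\gtrsim\frac BN\,V.$$

*Proof.* Smoothness was shown above. Each cost separates over groups of its owner's variables. Each summand is constant, is $\frac12$-strongly convex, or is covered by Lemma C.1. This gives the $n$-sided PL condition and the existence of best responses.

*Step 1: the gap.* Put $s_j=q_j-q_j'-Y$. The parallelogram identity gives
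$$V=K\sum_j\|s_j\|^2+U(w,Y),\qquad U=\varrho\|Y\|^2+\sum_j\Big(\phi_j-\min_{Y_j}\phi_j\Big).$$
Let $\bar U(w)=\min_YU$. The terms of $\phi_j$ involving $a_j$ have minimum $-W/2$. After adding $\varrho a_j^2$, their minimum is $-W/(2+4\varrho)$. The difference is $c_0W$, so Lemma C.1 gives
$$\bar U=rc_0W+\sum_{k,j}\big(c_1t_k^2+g_{kj}\big)=K_1B\sum_kp_k+8c_1r\Psi+\sum_{k,j}g_{kj}(t_k,w_{kj}).\tag{10}$$
Each term $c_1t_k^2+g_{kj}$ is nonnegative by its definition. Hence $V\ge rc_0W\ge B\sum_kp_k$.

The point with $w_k=\omega_kv_k^\star$ for all $k$, and all other variables zero, has $V=0$. At the origin, only $t_1$ is nonzero among the $t_k$, so
$$V(0)\le r\big(W(0)/2+C\big)\lesssim BN.$$

*Step 2: the gradient of $\bar U$.* Let $d_k=\min\{\|w_k\|,\|w_k-\omega_kv_k^\star\|\}$ and $d^2=\sum_kd_k^2$. Then $\sum_{j\ge1}\|w_{kj}\|^2\le d_k^2$.

The function $\Psi$ is nondecreasing in each $p_k$, and at most one $t_k$ is nonzero near any point. Differentiating (10) and using Lemma C.1 gives
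$$\|B^{-1}\nabla\bar U-G\|\le Cd,\qquad G_k=M_k\nabla p_k-t_kv_k,\qquad M_k=M_k(w)\ge K_1.$$
Indeed, the errors in $\nabla_wg_{kj}$ contribute $O(A^2d)$ to $\nabla\bar U$. The derivatives through $t_k$ contribute $O(A\sqrt r\,d)$, and they vanish where $t_k=0$. In particular, $C$ does not depend on $K_1$.

If $t_k=0$, Lemma C.2(2) gives $\|G_k\|\ge cK_1d_k$. If $t_k>0$, Lemma C.2(3) gives $\|G_k\|\ge M_k\|w_k\|/3$, and therefore
$$t_k\le\|G_k\|+CM_k\|w_k\|\lesssim\|G_k\|.$$
Fix $K_1$ large enough that the error $Cd$ is at most $\|G\|/2$. Then $\|\nabla\bar U\|\gtrsim B(d+\max_kt_k)$.

Let $k_0$ be the first index with $d_{k_0}=\|w_{k_0}\|$. If there is none, put $k_0=\infty$ and $\omega_\infty=0$. For finite $k_0$ we have $\rho_{k_0}\le d$, so either $d\ge\omega_{k_0}/8$ or $t_{k_0}=\omega_{k_0}$. In every case,
$$\|\nabla\bar U\|\gtrsim B(d+\omega_{k_0}).\tag{11}$$

*Step 3: the value of $\bar U$.* We bound the three terms of (10).

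- Since $p_k\lesssim\|w_k-\omega_kv_k^\star\|^2$, we have $\sum_kp_k\lesssim d^2+N\omega_{k_0}^2$.
- Every nonzero summand of $\Psi$ with $k<k_0$ has $\omega_k^2\le16S_k\lesssim d^2$. Summing geometric series gives $\Psi\lesssim d^2+\omega_{k_0}^2$.
- Since $t_k=0$ for $k<k_0$, we have $\sum_{k,j}|g_{kj}|\lesssim B\omega_{k_0}d+A^2d^2$.

As $r\le BN$, these bounds and (11) give
$$\bar U\lesssim BN(d^2+\omega_{k_0}^2)\lesssim\frac NB\|\nabla\bar U\|^2.\tag{12}$$

*Step 4: from $\bar U$ to $V$.* In the original strategy variables,
$$\nabla_{q_j}V=2Ks_j,\qquad\nabla_YV=\nabla_YU-2K\sum_js_j,\qquad\nabla_wV=\nabla_wU.$$
Thus $\sum_j\|s_j\|^2\lesssim\|\nabla V\|^2$ and $\|\nabla_YU\|\lesssim\sqrt r\|\nabla V\|$. Let $\bar Y$ minimize the $r$-strongly convex function $U(w,\cdot)$. Then
$$U-\bar U\lesssim\|\nabla V\|^2,\qquad\|Y-\bar Y\|\lesssim\|\nabla V\|/\sqrt r.$$
Since $\nabla\bar U=\nabla_wU(w,\bar Y)$ and each $\phi_j$ is $O(1)$-smooth,
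$$\|\nabla\bar U\|\le\|\nabla_wV\|+C\sum_j\|Y_j-\bar Y_j\|\lesssim\|\nabla V\|.$$
By (12), $V\lesssim(1+N/B)\|\nabla V\|^2$. The assumption $N\ge B$ completes the proof. ∎

### C.4 What an algorithm can learn

Choose all vectors $e_{kj}$ and all frames independently and uniformly at random. By rotational symmetry, $V(0)$ does not depend on these choices. Let $Q=\lfloor rm/100\rfloor$.

**Lemma C.4.** *There is an absolute constant $C_1\ge3$ with the following property. Let $T=k_1+N$, and let $D$ be sufficiently large in terms of $r,m,T$. With probability at least $0.9$, the output of any algorithm making at most $k_1Q$ queries satisfies*
$$V>C_1^{-1}e^{-2k_1/N}V(0).$$

*Proof.* Divide the queries into consecutive stages of length $Q$. During stage $k$, reveal hidden vectors as follows.

- At the $i$th query of this stage to player $2j$, for $i\le m$, reveal $u_{kji}$.
- At the $(m+1)$st such query, reveal $e_{kj}$ and the rest of that frame.
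- At the end of the stage, reveal all remaining vectors with first index $k$.

Before the stage ends, $e_{k0}$ is unrevealed, and at most $r/100$ of the vectors $e_{kj}$ have been revealed.

Put $\delta=1/(10R\sqrt m)$. Call a query or output *generic* if every vector not revealed before it satisfies the relevant inequality
$$|\langle e_{lj},w_{lj}\rangle|\le\delta\|w_{lj}\|\qquad\text{or}\qquad|\langle u_{lji},y_{lj}\rangle|\le\delta\|y_{lj}\|.$$
We show that the answer to a generic query in stage $k$ can be computed from the vectors revealed up to and including that query.

For $l\ge k$, Cauchy–Schwarz gives
$$|\langle v_l,w_l\rangle|\le(1/10+\delta)\|w_l\|,\qquad|\langle v_l^\star,w_l\rangle|\le\delta\|w_l\|.$$
By Lemma C.2(1), the value and gradient of $p_l$ then involve no hidden vector. Also $\|w_k-\omega_kv_k^\star\|>\omega_k/4$, so all $t_l$ with $l>k$ vanish near the query. The functions $p_l$ with $l<k$, and $t_l$ with $l\le k$, involve only vectors from earlier stages. This determines the values and gradients of $W$ and of all terms $H_{lj}$ with $l\ne k$.

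It remains to consider $H_{kj}$ at the $i$th query to player $2j$, where $i\le m$ and $t_k>0$. If $\|y_{kj}\|>2Rt_k$, the term $E$ vanishes nearby. Otherwise, the argument $y_{kj}/t_k$ has $|\eta_l|\le1/5$ for all $l\ge i$. In both cases $E$ agrees locally with
$$\frac{\chi(\|y\|/R)}m\sum_{l\le i}\sigma(\eta_{l-1})\psi(\eta_l),$$
which uses only revealed vectors. The costs of odd-numbered players involve no hidden vectors.

Now simulate the algorithm with an oracle that uses only revealed vectors and is correct on generic queries. Condition on the algorithm's randomness and on the vectors revealed before a given query. The query is then fixed, and each unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $D-2m$. By Markov's inequality, that vector violates genericity with probability at most $1/(\delta^2(D-2m))$.

For large $D$, a union bound shows that all queries and the output are generic with probability at least $0.9$. On this event the simulated and true runs coincide. The output then has $p_l\ge\omega_l^2/4$ for all $l>k_1$, and Lemma C.3 gives
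$$V\gtrsim BNe^{-2k_1/N}\gtrsim e^{-2k_1/N}V(0).\qquad∎$$

### C.5 Choice of parameters

Let $\beta=2/\theta-1\in[0,1]$, with the convention $1/0=\infty$. Set
$$\Delta'=\min\{\Delta,\ C_1e^{1/\beta}\varepsilon\},\qquad\lambda=10eC_1\nu\varepsilon^\beta\ \ge\ \nu(10\Delta')^\beta.$$
For a sufficiently small absolute constant $c_3$, take
$$m=\lfloor c_3\kappa\rfloor,\qquad N=\lfloor c_3BL/\lambda\rfloor,\qquad k_1=\Big\lfloor\frac N2\log\frac{\Delta'}{C_1\varepsilon}\Big\rfloor,\qquad T=k_1+N.$$
With suitable constants in the theorem, its hypotheses ensure that $m\ge100$, $N\ge4B$ and $\Delta/\varepsilon\ge C_1^2$.

Let $C_2$ bound the smoothness constants in Lemma C.3. Replace each cost $f_i(x)$ by $(L/C_2)s^2f_i(x/s)$, choosing $s>0$ so that $V(0)=\Delta'$, and take $x^0=0$. For small $c_3$, the rescaled game is $L$-smooth and $n$-sided $\mu$-PL, and it satisfies $\|\nabla V\|^2\ge2\lambda V$ everywhere. On $\{V\le10\Delta'\}$ we have $\lambda V\ge\nu V^{2/\theta}$, so Assumption 2.2 holds.

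By Lemma C.4, an algorithm making at most $k_1Q$ queries outputs a point with $V>\varepsilon$ with probability at least $0.9$. By averaging, the same holds for some fixed choice of the hidden vectors.

Finally,
$$\log\frac{\Delta'}{C_1\varepsilon}\ge\min\Big\{\frac1\beta,\frac12\log\frac\Delta\varepsilon\Big\}\ge1,\qquad J\le\frac L{\nu\varepsilon^\beta}\min\Big\{\frac1\beta,\log\frac\Delta\varepsilon\Big\}.$$
Therefore
$$k_1Q\gtrsim rmB\,J\gtrsim n^{3/2}\kappa\sqrt{\min\{n,\kappa\}}\;J,$$
which proves Theorem 3.3. ∎
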